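# Reusing messages in generalized TRW-S: tight bounds for table programs and (min,+) circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much work can be shared between the messages that leave a high-order factor in the generalized TRW-S algorithm of Kolmogorov and Schoenemann. Let every node have $d$ labels, with $d$ fixed, and let the explicit cost tables and the messages have $N$ entries in total. With the original reuse rules, a pass can take more than $N^{1.77}$ operations for $d=2$. We show that for any decomposition into monotonic junction chains, ties in the ordering of separators can be broken so that a pass takes $\tilde O(N^\gamma)$ operations. Here $\gamma\in(1,2)$ solves $H(1/\gamma)=\log_2(1+1/d)$, where $H$ is the binary entropy. For $d=2$ this gives $\gamma=1.163\ldots$

This exponent is unconditionally optimal in two restricted models of computation. The first consists of branch-free programs that operate on whole tables, treat labels symmetrically, and use arbitrary arithmetic. In this model it is equally costly to produce any valid bound as good as that of one pass. The second consists of $(\min,+)$ circuits that compute the min-marginals of one factor under arbitrary updates. For these we determine the exact number of min gates for every sequence of separators.

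## 1 Introduction

This paper is concerned with the cost of one pass of message passing for MAP-MRF inference in higher-order graphical models. Kolmogorov and Schoenemann [10] extended the TRW-S algorithm to relaxations in which a factor must agree with an arbitrary collection of smaller factors, called *separators*. Their algorithm visits the separators one at a time. At each one it computes min-marginals of the enclosing factors, and then modifies those factors.

A message computed from scratch scans the whole table of its factor, so a factor with many separators is expensive. Two rules in [10] avoid a scan when one separator is contained in another and the two are processed consecutively. We determine how far such reuse can be taken.

**Contributions** Throughout, every node has $d\ge2$ labels, $d$ is fixed, and costs are explicit tables. We write $N$ for the total size of tables and messages, and $\tilde O$ hides powers of $\log N$. Define $\alpha\in(0,\frac12)$ and $\gamma$ by

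$$H(\alpha)=\log_2(1+1/d),\qquad \gamma=\frac1{1-\alpha}. \tag{1}$$

Thus $\gamma=1.163\ldots$ for $d=2$ and $\gamma=1.091\ldots$ for $d=3$.

- For every decomposition into monotonic chains, one of the orderings allowed in [10] admits passes of cost $\tilde O(N^\gamma)$. It can be found in expected time $\tilde O(N)$ (Theorem 3.3). The implementation in [10] can need more than $N^{1.77}$ operations for $d=2$ (Proposition 5.2).
- On some models, every *table program* whose output is a valid bound, at least as good as that of one pass, has cost $\Omega(N^\gamma/\log N)$ (Theorem 4.2). Table programs cover generic message passing with any fixed schedule, weights and auxiliary factors.
- For one factor, any sequence of separators and arbitrary updates, we find the exact number of min gates needed by a $(\min,+)$ circuit (Theorem 4.3). In the best order, updates require no additional min gates. The worst case over separator families again has exponent $\gamma$.

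These exponents concern factors of growing arity; for bounded arity a pass already takes linear time. We prove no lower bound for unrestricted algorithms.

**Related work** The SRMP algorithm [9] simplifies [10]. It computes each message by a separate minimization, and it breaks ties between separators by arbitrary rules. We show that these ties can decide the exponent.

Computing marginals through a tree of intermediate tables is an old idea. It underlies binary join trees [12], the computation of full and partial data cubes [2, 5], and the dimension trees used for sequential updates in tensor decompositions [8]. Our Algorithm 1 is an instance of this idea. The new points are its exact optimality among all $(\min,+)$ circuits, its worst-case exponent, and a single ordering that serves all factors of a model. Afrati et al. [1] use covering designs to obtain communication bounds for computing all marginals of a given order in one round of MapReduce.

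For sum-product inference with binary nodes, Pasteris [11] computes any family of marginals of a fixed table in nearly linear time. His method uses inclusion–exclusion over individual labels, and so lies outside both of our models. Our results rule out a min-sum counterpart inside them.

The proofs borrow three general techniques. Passing from a $(\min,+)$ circuit to the monomials it produces follows Jerrum and Snir [6]; see [7] for related counting arguments. The parity instances of section 4.2 are in the spirit of [3]. Grouping sets by a shared branching process is reminiscent of the Chosen Path method for similarity search [4].

## 2 Background and notation

We use the setting of [10]. For a set of nodes $U\subseteq V$, let $\mathcal X_U$ be the set of its labelings and let $\|U\|=d^{|U|}$. The function to be minimized is

$$f(x)=\sum_{C\in\mathcal F}\bar\theta_C(x_C).$$

The set of factors $\mathcal F$ is split into *outer factors* $\mathcal O$ and *separators* $\mathcal S$. For $A\in\mathcal O$, the set $\mathcal F_A$ consists of $A$ and the separators $B\subset A$ on which the relaxation enforces a marginalization constraint from $A$. It includes all singletons of $A$, and every separator lies in some $\mathcal F_A$. The *size* of the model is

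$$N=\sum_{A\in\mathcal O}N_A,\qquad N_A=\sum_{B\in\mathcal F_A}\|B\|.$$

**Monotonic chains** The outer factors are partitioned into chains, with positive weights $\rho^T$ that sum to one. A chain $T=(A_1,\dots,A_\ell)$ has the running intersection property and contains the factors $\mathcal F_T=\bigcup_i\mathcal F_{A_i}$. Each intersection $S_i=A_i\cap A_{i+1}$ is a separator in both $\mathcal F_{A_i}$ and $\mathcal F_{A_{i+1}}$. All chains are *monotonic* for a fixed order $\le$ on $V$: the nodes of $A_i-S_i$ precede those of $S_i$, which precede those of $A_{i+1}-S_i$.

An ordering $\preceq$ of $\mathcal S$ *extends* $\le$ if $B\prec C$ whenever $\min B\le\min C$ and $\max B\le\max C$, with at least one inequality strict. Sorting lexicographically by $(\min B,\max B)$ gives such an ordering, however ties are broken.

**Proposition 2.1** ([10, Proposition 3.1 and eq. (26)])**.** *If $\preceq$ extends $\le$, then in each chain $S_1\prec\dots\prec S_{\ell-1}$, and every separator $B\in\mathcal F_T$ with $S_{i-1}\preceq B\preceq S_i$ belongs to $\mathcal F_{A_i}$. (Conditions involving $S_0$ or $S_\ell$ are omitted.)*

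**A pass of TRW-S** Each chain holds a function $f^T$. Initially $f^T=\sum_{C\in\mathcal F_T}\bar\theta_C/\rho_C$, where $\rho_C$ is the total weight of the chains containing $C$. A *pass* visits the separators in the order $\preceq$ or its reverse. At $B$ it does the following for the chains containing $B$:

1. Compute the min-marginals $\mu^T_B(x_B)=\min_{x_{V-B}}f^T(x)$ and their $\rho$-weighted mean $\mu_B$.
2. Add $\mu_B-\mu_B^T$ to $f^T$.

This is one iteration of Algorithm 1 of [10]. Algorithms 2 and 3 there implement it from their second pass on. The bound $\Phi=\sum_T\rho^T\min f^T$ is at most $\min f$ and never decreases [10, Theorem 4.2].

**Sweeps** Seen from one outer factor $A$, a pass takes the following form. We have a table $\varphi$ on $A$ and subsets $B_1,\dots,B_m\subseteq A$. For $t=1,\dots,m$ we must output

$$\mu_t(y)=\min_{x\in\mathcal X_A:\ x_{B_t}=y}\Big[\varphi(x)+\sum_{i<t}\delta_i(x_{B_i})\Big]\qquad\forall y\in\mathcal X_{B_t}, \tag{2}$$

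after which we receive an increment $\delta_t$. We call this task a *sweep*. In its *static* version the increments are absent.

**Models of computation** A *table program* is a sequence of steps that starts from the tables $\bar\theta_C$. The sequence may depend on the structure of the model and on $\rho$, but not on the costs. A step takes two available tables $\varphi,\varphi'$ with scopes $U,U'$, a set $W\supseteq U\cup U'$ and a subset $W'\subseteq W$. It creates the table

$$\psi(x_{W'})=h\Big(\big\{\!\big\{(\varphi(x_U),\varphi'(x_{U'}))\ :\ x_{W-W'}\in\mathcal X_{W-W'}\big\}\!\big\}\Big), \tag{3}$$

where $h$ is any real function of a multiset of pairs. The step costs $\|W\|$. A number is a table with empty scope.

Adding, subtracting and scaling tables are steps of this form, as is marginalizing by min, sum or soft-min. So a fixed number of iterations of TRW-S, SRMP, MPLP or min-sum diffusion, with generic message routines, is a table program.

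A *$(\min,+)$ circuit* for a sweep has the entries of $\varphi,\delta_1,\dots,\delta_m$ as inputs. It uses real constants and two-argument min and $+$ gates, and it must compute (2) for all real inputs. It cannot subtract, but it can treat every table entry differently.

## 3 Message reuse algorithm

We first treat one factor, then a decomposition into chains, and finally the choice of the ordering.

### 3.1 Sweeping one factor

A *schedule* for $B_1,\dots,B_m$ is a binary tree whose leaves are $1,\dots,m$ from left to right. For a vertex $w$, let $U_w$ be the union of the sets $B_t$ below $w$. The *cost* of the schedule is

$$\sum_{w\text{ internal}}\|U_w\|.$$

Let $\tau(B_1,\dots,B_m)$ be the least cost of a schedule, and let $\tau^*$ be the minimum of $\tau$ over all orders of the sets. For a given order, an optimal schedule can be found by dynamic programming over intervals. Deleting a leaf and suppressing its parent never increases the cost.

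---
**Algorithm 1** $\ \mathtt{SWEEP}(w,\psi)$, where $\psi$ is a table on $U_w$

1. If $w$ is the leaf $t$: output $\mu_t=\psi$, wait for $\delta_t$, and return it.
2. Let $w_1,w_2$ be the left and right children of $w$.
3. Set $\Delta_1:=\mathtt{SWEEP}(w_1,\ \text{min-marginal of }\psi\text{ on }U_{w_1})$.
4. Set $\Delta_2:=\mathtt{SWEEP}(w_2,\ \text{min-marginal of }\psi+\Delta_1\text{ on }U_{w_2})$.
5. Return $\Delta_1+\Delta_2$, as a table on $U_w$.
---

The first call is at the root, with the corresponding min-marginal of $\varphi$.

**Proposition 3.1.** *With a schedule of cost $c$, Algorithm 1 performs the sweep using at most $2c$ additions and exactly $\|A\|+c-\sum_t\|B_t\|$ min operations.*

*Proof.* By induction, each call receives the current min-marginal on $U_w$ and returns the sum of the increments below $w$. In line 4 we use that $\Delta_1$ depends only on nodes of $U_w$, so $\psi+\Delta_1$ is the updated min-marginal.

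An internal vertex makes $2\|U_w\|$ additions. Marginalizing from $U$ to $U'$ takes $\|U\|-\|U'\|$ min operations. Summing over the edges and the initial marginalization gives the count. □

### 3.2 TRW-S with monotonic chains

**Proposition 3.2.** *Let $\preceq$ extend $\le$. Suppose that for each $A\in\mathcal O$ the separators in $\mathcal F_A$, sorted by $\preceq$, have a schedule of cost $c_A$. Then the initialization, each forward or backward pass, and the evaluation of $\Phi$ can each be done by a table program of cost $O(N+\sum_Ac_A)$.*

*Proof.* Store $f^T$ as a sum of tables $\psi_i$ on $A_i$, together with a current index $j$. We maintain that $\psi_i$ has zero min-marginal on $S_i$ for $i<j$, and on $S_{i-1}$ for $i>j$. By the running intersection property, $\psi_j$ is then the min-marginal of $f^T$ on $A_j$. In particular, $\min f^T=\min\psi_j$.

In a forward pass, the separators of $T$ with $S_{j-1}\prec B\preceq S_j$ lie in $\mathcal F_{A_j}$ by Proposition 2.1. Restrict the schedule of $A_j$ to them, run Algorithm 1 on $\psi_j$, and add the returned table to $\psi_j$. If $j<\ell$, move the min-marginal of $\psi_j$ on $S_j$ into $\psi_{j+1}$ and increase $j$. The sweeps of different chains are interleaved, each waiting in line 1 until its separator is averaged. A backward pass is symmetric.

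To initialize, sum the tables $\bar\theta_B/\rho_B$ upwards along the same restricted schedules, and add the results to the tables $\bar\theta_{A_i}/\rho^T$. Then move min-marginals from right to left, which establishes the invariant for $j=1$. □

### 3.3 Choosing the ordering

A separator may belong to many outer factors, so we cannot order each $\mathcal F_A$ on its own. Instead we use one random construction, which is good in expectation for every outer factor. Let

$$R=\max_{A\in\mathcal O}|A|\le\log_dN,\qquad D=R\lceil\log_2(dR)\rceil,\qquad Q=\lceil(D+1)\ln(4N)\rceil.$$

---
**Algorithm 2** Ordering the separators

1. For each $k=1,\dots,R$, take an ordered forest of $Q$ complete binary trees of depth $D$.
2. Give each vertex $w$ of the $k$th forest a set $W_w$. Roots get $V$. Each child keeps each element of its parent's set independently with probability $2^{-1/k}$.
3. Assign each separator $B$ to the leftmost leaf $w$ of the $|B|$th forest with $B\subseteq W_w$. If there is none, report failure.
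4. Sort $\mathcal S$ lexicographically by $(\min B,\ \max B,\ |B|,\ \text{position of the leaf})$, breaking remaining ties arbitrarily.
---

**Theorem 3.3.** *For every model and decomposition as in section 2, one can find in expected time $\tilde O(N)$ an ordering that extends $\le$, together with schedules satisfying $\sum_Ac_A=\tilde O(N^\gamma)$. With this ordering, each pass of TRW-S is a table program of cost $\tilde O(N^\gamma)$ that uses only min, addition, subtraction and scaling.*

Appendix A contains the proof.

## 4 Lower bounds

### 4.1 A hard family of separators

Let $\mathcal B$ be a family of $m$ subsets of size $k$ of a set $A$ of size $r$, where $2\le k<r$. We define a model $M(\mathcal B)$ as follows.

- The outer factors are $A$ and the sets $B^+=B\cup\{z_B\}$ for $B\in\mathcal B$, where the $z_B$ are new nodes.
- The separators are the members of $\mathcal B$ and all singletons. Each outer factor is linked to all separators that it contains.
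- Each outer factor forms its own chain, which is monotonic for every order on the nodes.

The size of this model is $\Theta(d^r+md^k)$.

**Lemma 4.1.** *For every large $n$ there are integers $2\le k<u<r\le n$ with $n>\gamma(r-1)$, and a family $\mathcal B$ of $m=d^{r-k}=d^{n-u}$ subsets of size $k$ of an $r$-element set, such that every set of at most $u$ nodes contains fewer than $L=6(n+1)$ members of $\mathcal B$.*

See Appendix B for the proof. Write $M_n=M(\mathcal B)$ for this family. Its size is $N=\Theta(d^r)$ and $n=u+r-k\le 2r$, so

$$\frac{m\,d^u}{L}=\frac{d^n}{6(n+1)}=\Omega\Big(\frac{N^\gamma}{\log N}\Big). \tag{4}$$

### 4.2 Table programs

The next theorem does not require the program to imitate TRW-S. It constrains only the quality of the output.

**Theorem 4.2.** *Fix any weights $\rho$ and any ordering of the separators of $M_n$, and let $\Phi_1$ be the bound after one pass. Suppose that a table program outputs a number $\Lambda$ with $\Phi_1\le\Lambda\le\min f$ whenever all costs are in $\{0,1\}$. Then its cost is $\Omega(N^\gamma/\log N)$.*

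*Proof.* Call a step (3) *large* if $|W|>u$. We claim that for every $B\in\mathcal B$, some large step has an argument or a result whose scope contains $B$ and has at most $u$ nodes.

This suffices. A step involves three tables, and by Lemma 4.1 each of them serves fewer than $L$ sets $B$. So there are at least $m/(3L)$ large steps, each of cost more than $d^u$, and (4) applies.

*Two inputs.* Fix $B$, identify the labels with $\mathbb Z_d$, and put $\sigma=\sum_{v\in B}x_v\in\mathbb Z_d$. For $j\in\{0,1\}$, *run $j$* uses the costs

$$\bar\theta_A=[\sigma\ne j],\qquad\bar\theta_{B^+}=[\sigma\ne0],$$

with all other costs zero. In run 0 we have $\min f=0$, so $\Lambda\le0$.

Consider run 1. No other separator contains $B$, so all min-marginals computed before $B$ are zero. At $B$, the min-marginals of the two chains containing it become $([\sigma\ne1]+[\sigma\ne0])/\rho_B$. This makes $\Phi=1$. Hence $\Lambda\ge\Phi_1\ge1$, and the two runs have different outputs.

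*An invariant.* Suppose that the claim fails for $B$. Call a table *blind* if its scope does not contain $B$. Otherwise call it *low* if its scope has at most $u$ nodes, and *high* if it has more. We show by induction that:

- a blind table is a constant, the same in both runs;
- a low table equals $g(\sigma)$, with the same function $g$ in both runs;
- a high table equals $g(\sigma-j)$ in run $j$, with the same function $g$ in both runs.

This holds for the inputs, since $k+1\le u<r$.

Consider a step. If $B\not\subseteq W$, all three tables are blind and the assertion is immediate. Now let $B\subseteq W$. If the step is large, none of its tables is low, by our supposition, and we put $\xi=\sigma-j$. Otherwise none of its tables is high, and we put $\xi=\sigma$. In either case the pair of arguments is a function of $\xi$, and this function is the same in both runs.

If $B\subseteq W'$, the multiset in (3) consists of $\|W-W'\|$ copies of this pair. The result is then a function of $\xi$ of the required type. If $B\not\subseteq W'$, then $\xi$ takes each value of $\mathbb Z_d$ equally often as $x_{W-W'}$ varies. The multiset depends on neither $x_{W'}$ nor $j$, so the result is the same constant in both runs.

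The output is blind, so it is equal in the two runs. This is a contradiction. □

By Theorem 3.3, this bound is tight up to a polylogarithmic factor.

### 4.3 Circuits

A circuit need not compute whole intermediate tables, and it may group different parts of $\mathcal X_A$ in different ways. This freedom turns out not to save a single min gate.

**Theorem 4.3.** *Let $B_1,\dots,B_m$ be any subsets of $A$, with $m\ge1$.*

*(a) The least number of min gates in a $(\min,+)$ circuit for the sweep is*
$$\|A\|+\tau(B_1,\dots,B_m)-\sum_t\|B_t\|.$$

*(b) For the static version it is $\|A\|+\tau^*-\sum_t\|B_t\|$.*

The proof is in Appendix C. In particular, a sweep in the best order needs exactly as many min gates as the marginals of a table that never changes.

**Corollary 4.4.** *Every $(\min,+)$ circuit that sweeps the factor $A$ of $M_n$ over its separators, in any order, has $\Omega(N^\gamma/\log N)$ min gates. The same holds for the static version.*

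*Proof.* In any schedule, consider the maximal subtrees whose roots $w$ satisfy $|U_w|\le u$. They partition the leaves, and by Lemma 4.1 there are more than $m/L$ of them. The number of vertices above them is one less than their number, and each such vertex costs more than $d^u$. Thus $\tau^*\ge(m/L-1)d^u$. Now apply Theorem 4.3 and (4), using $\sum_t\|B_t\|\le N$ and $\gamma>1$. □

## 5 Examples and the role of the ordering

**A small factor** Take a $2\times2$ block with $d=4$, as in the generalized Potts model of [10], and the separators $1,12,13,2,24,3,34,4$ in this order. The schedule

$$\big(\,((1,12),13),\ \ ((2,24),((3,34),4))\,\big)$$

has cost 448, which is optimal. Hence $256+448-80=624$ min gates are necessary and sufficient. Computing the four pair messages separately already takes 960.

**Extending the node order** For a single factor, the requirement that $\preceq$ extend $\le$ costs little.

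**Proposition 5.1.** *For any family of distinct non-empty subsets of $A$ and any order $\le$ on $A$, some ordering that extends $\le$ has $\tau\le10\tau^*$.*

**Breaking ties** The freedom left by this requirement can change the exponent.

**Proposition 5.2.** *Let $d=2$, and let $\kappa=0.227\ldots$ be the root of $\kappa+H(\kappa)=1$ in $(0,\frac12)$. Let $\mathcal B$ consist of all subsets of size $\lfloor\kappa r\rfloor$ of an $r$-element set $A$, and let $N$ be the size of $M(\mathcal B)$.*

*(a) For every ordering, a pass of Algorithm 3 of [10], with both reuse rules, takes at least $N^{2-\kappa-o(1)}$ operations.*

*(b) For some ordering that extends $\le$, every $(\min,+)$ circuit for the sweep of $A$ has at least $N^{2-\kappa-o(1)}$ min gates.*

Both propositions are proved in Appendix D. Lowering the exponent from $1.772\ldots$ to $1.163\ldots$ thus takes both intermediate tables and a suitable rule for ties.

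## 6 Conclusions

We showed that, with ties broken suitably, a pass of generalized TRW-S over monotonic chains costs $\tilde O(N^\gamma)$, with $\gamma$ given by (1). No table program attains a smaller worst-case exponent, even if it only has to match the bound of one pass. For $(\min,+)$ circuits on a single factor, an optimal schedule uses the fewest possible min gates on every sequence of separators.

Two questions remain open. The first is whether an algorithm that branches on the costs, or that combines subtraction with access to individual entries, can have a smaller exponent. The second is how the tie-breaking rule affects the number of passes needed in practice, which we have not tested.

## Appendix A: proof of theorem 3.3

We use the standard estimates $2^{nH(s/n)}/(n+1)\le\binom ns\le2^{nH(s/n)}$. We also use the following identity, valid for $n=r+s$ and $k+s\le r$, which is checked by expanding the factorials:

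$$\binom rk\Big/\binom{k+s}k=\binom n{k+s}\Big/\binom ns. \tag{5}$$

**Lemma A.1.** *Let $s=\lceil(\gamma-1)r\rceil$ and $n=r+s$. If $k\ge1$ and $k+s\le u\le r$, then*

$$d^u\binom rk\Big/\binom uk\le(n+1)d^n.$$

*Proof.* Call the left side $F(u)$. The ratio $F(u+1)/F(u)=d(u+1-k)/(u+1)$ increases with $u$, so $F$ is largest at an end of the range. At one end, $F(r)=d^r$.

For the other end, note that $\alpha\le s/n\le\frac12$. By (1), $\binom ns\ge(1+1/d)^n/(n+1)$. Identity (5) and the binomial theorem now give

$$F(k+s)=\frac{d^{k+s}\binom n{k+s}}{\binom ns}\le\frac{(n+1)(d+1)^n}{(1+1/d)^n}=(n+1)d^n.\qquad\square$$

**Failure probability** Fix a separator $B$ and consider the $|B|$th forest. If the set of a vertex contains $B$, then the set of each child contains $B$ with probability $\frac12$, independently. Let $q_j$ be the probability that $B$ survives to depth $j$ in a given tree. Then

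$$q_0=1,\qquad q_{j+1}=q_j-q_j^2/4.$$

The map $q\mapsto q-q^2/4$ is increasing on $[0,1]$, and induction gives $q_j\ge1/(j+1)$. So $B$ is unassigned with probability at most $(1-\frac1{D+1})^Q\le\frac1{4N}$. Since $|\mathcal S|\le N$, Algorithm 2 fails with probability at most $\frac14$.

**Constructing the schedules** Fix $A\in\mathcal O$, let $r=|A|$, and take $s,n$ as in Lemma A.1. Group the separators of $\mathcal F_A$ by $(\min B,\max B,|B|)$. There are at most $r^3$ groups, each consecutive in the ordering of $\mathcal F_A$. Joining their schedules costs at most $r^3d^r$.

Consider a group of $g$ separators of size $k$, so that $gd^k\le N_A$. Build its schedule from the $k$th forest in three steps.

1. Below each leaf, attach an arbitrary schedule for the members assigned to that leaf.
2. Join the $Q$ roots by a binary tree.
3. Delete vertices with no member below them, and suppress vertices with one child.

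The members appear in the order $\preceq$. All members below a forest vertex $w$ are contained in $W_w\cap A$. The cost of this schedule is therefore at most

$$Qd^r+gd^{k+s}+Y+Z, \tag{6}$$

where

$$Y=\sum_{w:\ |W_w\cap A|\ge k+s}\|W_w\cap A\|,\qquad Z=\sum_{B\text{ in the group}}\ \ \sum_{\text{leaves }w:\ B\subseteq W_w}\|W_w\cap A\|.$$

The first term of (6) pays for joining the roots. The second pays for the retained forest vertices with $|W_w\cap A|<k+s$, of which there are fewer than $g$. The term $Y$ pays for the other forest vertices, and $Z$ pays for the attached schedules. Expression (6) is defined even if Algorithm 2 fails, so we may take unconditional expectations.

**Bounding $Y$** At depth $j$, each node belongs to $W_w$ independently with probability $p=2^{-j/k}$. A tree has $2^j=p^{-k}$ vertices at this depth. For $u\ge k$, the expected number of them with $|W_w\cap A|=u$ is

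$$\binom ru p^{u-k}(1-p)^{r-u}\le\binom ru\Big/\binom{r-k}{u-k}=\binom rk\Big/\binom uk.$$

The inequality holds because $\binom{r-k}{u-k}p^{u-k}(1-p)^{r-u}$ is a probability. Summing over trees, depths and $u\ge k+s$, Lemma A.1 gives

$$\mathbb EY\le Q(D+1)(r+1)(n+1)\,d^{r+s}.$$

**Bounding $Z$** The expected number of leaves whose set contains a given $B$ is $Q$. Conditioned on $B\subseteq W_w$, the other nodes belong to $W_w$ independently with probability $p=2^{-D/k}\le1/(dR)$. Hence

$$\mathbb EZ=gQ\,d^k\big(1+(d-1)p\big)^{r-k}\le3QN_A.$$

**Total cost** The numbers $r,n,D,Q$ are polylogarithmic in $N$. Also $d^r\le N_A$ and $d^s\le dN_A^{\gamma-1}$. So our upper bound on $\sum_Ac_A$ has expectation at most an explicit quantity

$$E=\tilde O\Big(\sum_AN_A^\gamma\Big)\le\tilde O(N^\gamma).$$

By Markov's inequality, with probability at least $\frac12$ Algorithm 2 succeeds and $\sum_Ac_A\le4E$.

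**Running time** The forests need not be stored. For each $B$ we explore only the vertices whose sets contain $B$, and their children. Random choices are made on first use and kept in a dictionary. The expected number of explored vertices is $O(QD)$ per separator.

The schedules and their costs are then computed from the paths to the assigned leaves. This takes polylogarithmic time per pair $(A,B)$ with $B\in\mathcal F_A$. One trial therefore takes expected time $\tilde O(N)$, and we repeat until a trial succeeds with cost at most $4E$. Proposition 3.2 gives the last claim of the theorem. □

## Appendix B: proof of lemma 4.1

Put $s=\lfloor\alpha n\rfloor$ and $r=n-s$. Then $r<n/\gamma+1$, that is, $n>\gamma(r-1)$. Choose $u$ to maximize $\binom nu d^u$. Then

$$u=\frac{dn}{d+1}+O(1),\qquad\binom nu d^u\ge\frac{(d+1)^n}{n+1}.$$

Set $k=u-s$ and $m=d^{r-k}=d^{n-u}$. Since

$$H\Big(\frac1{d+1}\Big)=\log_2\Big(1+\frac1d\Big)+\frac{\log_2d}{d+1}>H(\alpha),$$

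we have $\alpha<1/(d+1)$. It follows that $2\le k<u<r$ for large $n$.

A uniformly random $k$-subset of the $r$-element set lies in a fixed $u$-subset with probability $p=\binom uk/\binom rk$. By (5) and (1),

$$p=\binom ns\Big/\binom nu\le\frac{(1+1/d)^n(n+1)d^u}{(d+1)^n}=\frac{n+1}m.$$

For large $n$ we have $\binom uk\ge n+1$, and hence $\binom rk\ge m$. So we can choose $m$ distinct $k$-subsets uniformly at random. A fixed $u$-subset contains at least $L$ of them with probability at most

$$\binom mLp^L\le(3mp/L)^L\le2^{-L}.$$

There are at most $2^r<2^L$ subsets of size $u$, so some choice works for all of them. Any set of at most $u$ nodes meets the $r$-element set inside one of these subsets. □

## Appendix C: proof of theorem 4.3

The upper bounds follow from Proposition 3.1. For the lower bound we extract from the circuit one tree for each labeling $x$, and charge the cost of these trees to the min gates. The leaves of such a tree may be out of order, so we begin by showing that this gives no advantage.

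**Lemma C.1.** *Consider a binary tree with leaves $1,\dots,m$ in an arbitrary arrangement. For an internal vertex $w$, let $I_w$ be the smallest interval containing the leaves below $w$. There is a binary tree with leaves in increasing order, and a bijection between the internal vertices of the two trees, such that the leaves below the image of $w$ lie in $I_w$.*

*Proof.* For $t=2,\dots,m$, let $w_t$ be the lowest ancestor of leaf $t$ that has a smaller leaf below it. The map $t\mapsto w_t$ is a bijection onto the internal vertices: $t$ is the larger of the minima of the two subtrees of $w_t$. Write $I_{w_t}=[a_t,b_t]$, so that $a_t<t\le b_t$.

Let *gap $t$* be the position between $t-1$ and $t$. Give it the priority

$$(b_t,\ \text{number of leaves below }w_t),$$

compared lexicographically, with ties broken arbitrarily. Build the new tree by starting from $[1,m]$ and recursively splitting each interval at its gap of highest priority. Map $w_t$ to the vertex that is split at gap $t$.

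If $a_t>1$, then $w_{a_t}$ is a proper ancestor of $w_t$, so gap $a_t$ has higher priority than gap $t$. If $b_t<m$, then gap $b_t+1$ also has higher priority, because its first component is at least $b_t+1$. The interval that is split at gap $t$ contains neither of these gaps. It therefore lies in $[a_t,b_t]$. □

**Linear forms** Take a circuit for the sweep, and regard inputs as gates too. Delete gates that lead to no output. Replace all constants by zero. This preserves correctness: multiply the inputs by a number tending to infinity, divide the outputs by it, and use that (2) is positively homogeneous.

Each gate $g$ now computes the minimum of a non-empty finite set $P(g)$ of linear forms with non-negative integer coefficients. A min gate takes the union of the sets of its arguments, and a $+$ gate takes their pairwise sums. Put

$$\ell_t(x)=\varphi(x)+\sum_{i<t}\delta_i(x_{B_i}).$$

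Two minima of linear forms agree on all real inputs only if the two sets of forms have the same convex hull. The forms $\ell_t(x)$ are $0/1$ vectors. Such vectors are the vertices of their convex hull, and are its only integer points. So for the output $\mu_t(y)$ we have

$$P(\mu_t(y))=\{\ell_t(x):x_{B_t}=y\}.$$

If $g$ leads to this output, then there is a form $\lambda$ with non-negative integer coefficients such that

$$\lambda+P(g)\subseteq\{\ell_t(x):x_{B_t}=y\}. \tag{7}$$

To obtain $\lambda$, follow a path from $g$ to the output, and at each $+$ gate add one form of the other argument.

By (7), either no form in $P(g)$ contains an entry of $\varphi$, or each contains exactly one. In the second case call $g$ *live*, and define

$$X(g)=\{x:\varphi(x)\text{ occurs in }P(g)\},\qquad\omega(g)=1/|X(g)|.$$

A live $+$ gate has exactly one live argument, and has the same set $X$ as that argument. A live min gate has two live arguments, and its set $X$ is the union of theirs.

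**Lemma C.2.** *If a live gate $g$ leads to outputs with indices $t'\le t$, then*

$$\omega(g)\ge\|B_{t'}\cup B_{t'+1}\cup\dots\cup B_t\|\,/\,\|A\|.$$

*Proof.* By (7) for $t'$, no form in $P(g)$ contains an entry of $\delta_i$ with $i\ge t'$. Take $\lambda$ and $y$ from (7) for $t$, and let $x\in X(g)$. Adding $\lambda$ to a form of $P(g)$ that contains $\varphi(x)$ gives $\ell_t(x)$.

So $x_{B_t}=y$. Moreover, for $t'\le i<t$, the entry $\delta_i(x_{B_i})$ is the only entry of $\delta_i$ in $\lambda$. Since $\lambda$ and $y$ do not depend on $x$, all members of $X(g)$ agree on $B_{t'}\cup\dots\cup B_t$. □

**Charging** For each live non-input gate $h$ and each $x\in X(h)$, choose a live argument $\pi_x(h)$ of $h$ whose set $X$ contains $x$. Define

$$\mathrm{ch}(h,x)=\omega(\pi_x(h))-\omega(h)\ge0.$$

At a $+$ gate all charges are zero. At a min gate, the labelings that choose a given argument $g$ contribute at most $|X(g)|\,\omega(g)=1$ to $\sum_x\omega(\pi_x(h))$. Hence $\sum_x\mathrm{ch}(h,x)\le2-1=1$, and

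$$\#\{\text{min gates}\}\ge\sum_{x\in\mathcal X_A}\ \sum_{h:\ x\in X(h)}\mathrm{ch}(h,x). \tag{8}$$

**Part (a)** Fix $x$. Starting from the outputs $\mu_t(x_{B_t})$, follow $\pi_x$ back to the input $\varphi(x)$. These paths form a tree rooted at $\varphi(x)$. To each output $\mu_t(x_{B_t})$ attach a new leaf $t$, with the same weight $\omega=\|B_t\|/\|A\|$ as that output.

Let $\deg(g)\ge1$ be the number of children of a gate $g$ in this tree. The root has weight 1. Summing the differences of weights over all edges, we get

$$\sum_h\mathrm{ch}(h,x)\ \ge\ 1+\sum_g(\deg(g)-1)\,\omega(g)-\sum_t\frac{\|B_t\|}{\|A\|}. \tag{9}$$

Make the tree binary by replacing each gate $g$ with $\deg(g)-1$ binary vertices. By Lemma C.2, each vertex $w$ that replaces $g$ satisfies

$$\omega(g)\ge\Big\|\bigcup_{t\in I_w}B_t\Big\|\Big/\|A\|.$$

By Lemma C.1, the middle sum in (9) is then at least $\tau(B_1,\dots,B_m)/\|A\|$. Summing (9) over the $\|A\|$ labelings and using (8) proves (a).

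**Part (b)** Repeat the argument with $\ell_t(x)=\varphi(x)$. By (7), the members of $X(g)$ agree on $B_t$ whenever $g$ leads to an output with index $t$. So each binary vertex $w$ that replaces $g$ satisfies $\omega(g)\ge\|U_w\|/\|A\|$, where $U_w$ is the union of the sets at the leaves below $w$.

The binary tree is a schedule for some order of the sets. The middle sum in (9) is therefore at least $\tau^*/\|A\|$, and summing over $x$ proves (b). □

## Appendix D: proofs of propositions 5.1 and 5.2

**Proposition 5.1** The claim is trivial for one set, so assume there are at least two. Take a schedule of cost $\tau^*$, and let $U$ be the set at its root. Then $\|U\|\le\tau^*$. For any set of nodes $W$,

$$\sum_{a,b\in W,\ a\le b}\|W\cap[a,b]\|\le\|W\|\sum_{i,j\ge0}d^{-i-j}\le4\|W\|. \tag{10}$$

For each pair $a\le b$, restrict the schedule to the sets with minimum $a$ and maximum $b$. An internal vertex $w$ survives only if $a,b\in U_w$, and its new set then lies in $U_w\cap[a,b]$. By (10), the restricted schedules cost at most $4\tau^*$ in total.

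For each $a$, join these schedules one at a time in increasing order of $b$. The vertex that adds the pair $(a,b)$ costs at most $\|U\cap[a,b]\|$. By (10), all these joins cost at most $4\|U\|$.

Finally, join the resulting trees, starting from the largest $a$ and attaching each new tree on the left. This costs at most $\sum_{i\ge0}d^{-i}\|U\|\le2\|U\|$. The leaves are now sorted by $(\min B,\max B)$, and the total cost is at most $10\tau^*$. □

**Proposition 5.2** Let $k=\lfloor\kappa r\rfloor$ and $m=\binom rk$. Then $m=2^{(1-\kappa-o(1))r}$ and $m2^k\le2^r$. Hence $N=\Theta(2^r)$ and $m2^r=N^{2-\kappa-o(1)}$.

(a) The reuse rules of [10] derive a message to a separator from a message to a larger separator. No member of $\mathcal B$ lies in a larger separator. So each of the $m$ messages from $A$ to these members scans all $2^r$ entries.

(b) Consider the $\binom{r-2}{k-2}\ge m/r^2$ members of $\mathcal B$ that contain both $\min A$ and $\max A$. They are tied in the lexicographic ordering. Arrange them uniformly at random, and cut the sequence into blocks of length $j=\lceil10\ln r\rceil$, ignoring a remainder.

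For large $r$, each other node of $A$ belongs to a fraction $(k-2)/(r-2)\ge\frac15$ of these sets. A block therefore misses a given node with probability at most $(4/5)^j\le r^{-2}$. So in some arrangement at least half of the blocks have union $A$.

In any schedule for this ordering, the lowest common ancestor of such a block costs $2^r$. Different blocks have different lowest common ancestors, because each of these vertices is split at a gap inside its own block. Thus

$$\tau=\Omega\Big(\frac{m2^r}{r^2\log r}\Big)=N^{2-\kappa-o(1)},$$

and Theorem 4.3(a) completes the proof. □
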